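\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pe}{\varphi_\varepsilon}
\newcommand{\px}{\varphi_\xi}

\title{Estimation of an Independent Component in Unknown Light-Tailed Noise:\\ Zeros of the Characteristic Function Determine the Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators for Independent Component Analysis (ICA) usually require a bound on the number of shocks or a model for the noise. I consider the loading vector of one shock observed in independent multivariate noise of unknown law. The shock and the noise have exponential moments of all orders below $B\le\infty$, and a labeling condition says which shock is meant. Let $h$ be the distance from the real axis to the complex zeros of the shock's characteristic function. With $T$ iid observations, the best locally uniform rate is $T^{-\min\{1/2,\,1-h/B\}}$, up to a factor $T^{o(1)}$, if $h<B$. Otherwise no polynomial rate is possible. Root-$T$ estimation is possible exactly when $h<B/2$. In that case I find the exact local minimax variance and show that continuum GMM estimators built on the zeros come arbitrarily close to it. When $B=\infty$, the root-$T$ case includes every non-normal sub-Gaussian shock, whereas no infinitely divisible shock admits a polynomial rate. Under mixing, the estimators give root-$T$ impulse responses without fundamentalness or external instruments.
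\end{abstract}

\section{Introduction}

Independent Component Analysis represents $n$ sensors as a linear mixture of independent sources. When there are exactly $n$ sources, the mixing matrix can be estimated efficiently (Chen and Bickel, 2006). For this case, Starck (2025) combines the characteristic function criterion of Eriksson and Koivunen (2003) with the continuum Generalized Method of Moments (GMM) of Carrasco and Florens (2000). In his application to Structural Vector Autoregressions (SVAR), he notes that additional shocks such as measurement errors would invalidate the system, and he tests its specification. This leaves open what can be estimated once such shocks are allowed, in unknown number. \medskip

I study the model
\begin{equation}\label{model}
\eta_t=a(\theta)\eps_t+\xi_t ,
\end{equation}
where $\eps_t$ is the shock of interest, $a(\theta)\in\R^n$ is its unit loading vector, $n\ge2$, and $\xi_t$ is independent of $\eps_t$. Both laws are unknown. The noise $\xi_t$ collects everything else. It may contain any number of shocks, and its coordinates may be dependent. \medskip

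Existing approaches give the noise more structure. It is Gaussian in Voss, Belkin and Rademacher (2015), its dependence is restricted in Bonhomme and Robin (2009), and it is a finite sum of independent sources in overcomplete ICA (Eriksson and Koivunen, 2004; Wang and Seigal, 2024; Xiao et al., 2026). Such structure restricts the cumulants of the sensors. In (\ref{model}), a small change in any finite set of cumulants can be attributed to the noise. \medskip

Independent noise cannot, however, remove a zero of a characteristic function. Suppose that $\E e^{i\zeta\eps}=0$ for a real or complex $\zeta$, and take $z$ with $z'a=\zeta$. Then $Z=e^{iz'\eta}$ satisfies
\[
\E Z=0,\qquad \E[Z\xi]=0,\qquad \E[Z\eta]=a\,\E[Z\eps].
\]
Thus $Z$ is an exogenous instrument made from the sensors themselves. \medskip

I show that, under exponential tail bounds and a labeling condition, the zeros carry all the information about $\theta$ that can be used locally uniformly. The zeros nearest to the real axis determine the optimal rate (Theorem \ref{rate}). When root-$T$ estimation is possible, the zeros also determine the minimax variance (Theorem \ref{bound}), which has a closed form at a square ICA system (Theorem \ref{square}). That closed form, and the impossibility of root-$T$ estimation without suitable zeros, remain valid when the only changes allowed in the noise are finitely many small omitted shocks (Theorem \ref{omitted}). \medskip

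Several ingredients have precedents. Spectral zeros identify blurs in image processing (Cannon, 1976; Lane and Bates, 1987) and make location families incomplete (Mattner, 1992). The closest identification argument is that of Gassiat, Le Corff and Leh\'ericy (2022), whose deconvolution result rests on a characteristic function not vanishing on certain hyperplanes. Lewbel (1997) builds internal instruments from higher moments. Minimax risk over small fixed neighborhoods is the efficiency concept of Chamberlain (1987). To my knowledge, the rate, the root-$T$ criterion and the variance bound for (\ref{model}) are new.

\section{Estimation in unknown noise}
\subsection{Identification of $\theta$}

A structure is a triple $S=(\theta,Q,F)$, where $Q$ and $F$ are the laws of $\eps$ and $\xi$. The true structure is $S_0=(\theta_0,Q_0,F_0)$. Under $S_0$, I write $a=a(\theta_0)$, $P_0$ for the law of $\eta$, and $\varphi,\pe,\px$ for the characteristic functions of $\eta,\eps,\xi$. Observations are iid except in Section 5.

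\begin{assumption}[Parameter]\label{A1}
The parameter set $\K\subset\R^p$ is compact and $\theta_0$ is interior. The map $a(\cdot)$ is smooth on a neighborhood of $\K$, takes unit values, and has a Jacobian of rank $p$ at $\theta_0$. Distinct points of $\K$ have non-collinear images.
\end{assumption}

\begin{assumption}[Tails]\label{A2}
For a given $B\in(0,\infty]$, $\E e^{b|\eps|}+\E e^{b|\xi|}<\infty$ for all $b<B$.
\end{assumption}

The characteristic functions are then holomorphic for $|\Im z|<B$, where
\[
\varphi(z)=\pe(z'a)\,\px(z).
\]
The noise could contain a second shock whose loading also lies in $a(\K)$, so some condition must single out the shock of interest.

\begin{assumption}[Label]\label{A3}
There are no $\theta\in\K$ and $\zeta$ with $|\Im\zeta|<B$ such that $\px(\zeta a(\theta)+w)=0$ for all real $w\perp a(\theta)$.
\end{assumption}

For example, this holds if $\xi$ is a Gaussian vector plus finitely many independent shocks with directions outside $\pm a(\K)$. Sign restrictions are one way to choose such a $\K$.

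\begin{theorem}[Identification]\label{ident}
Let Assumptions \ref{A1}--\ref{A3} hold, $\theta\in\K$ and $|\Im\zeta|<B$. Then $\varphi(\zeta a(\theta)+w)=0$ for all real $w\perp a(\theta)$ if and only if $\theta=\theta_0$ and $\pe(\zeta)=0$.
\end{theorem}

Indeed, both factors of $\varphi$ are real-analytic in $w$, and the second is not identically zero. The product therefore vanishes identically exactly when the first factor does. If $\theta\ne\theta_0$, the argument of $\pe$ runs over a horizontal line, on which $\pe$ cannot vanish identically. If $\theta=\theta_0$, the argument is $\zeta$.

\subsection{Estimators based on zeros}
\subsubsection{The estimator}

\begin{definition}[Window]
A window is a rectangle $D=\{|\Re t|<r_0,\ |\Im t|<r\}$, with $r_0<\infty$ and $r<B$, that contains a zero of $\pe$ and has none on its boundary.
\end{definition}

The boundary condition excludes only countably many values of $r_0$ and $r$. Let $d$ be the number of zeros in $D$, counted with multiplicity. Their number and positions are unknown. Multiple zeros can split when $Q$ changes, so I parametrize the zeros by the coefficients of a polynomial. For $\gamma\in\R^j$, let
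\[
W_\gamma(t)=(it)^j+\gamma_{j}(it)^{j-1}+\dots+\gamma_1 ,
\]
and let $\Gamma_j$ be the compact set of $\gamma$ for which all roots lie in $\overline D$. The zeros of $\pe$ are symmetric under $\zeta\mapsto-\bar\zeta$. Hence those in $D$ are the roots of $W=W_{\gamma^0}$ for a unique $\gamma^0$, which is interior to $\Gamma_d$. \medskip

Let $y_\gamma(x)\in\R^j$ list the coefficients, in powers of $it$, of the remainder of $t\mapsto e^{itx}$ on division by $W_\gamma$. Its entries are the fundamental solutions of $y^{(j)}+\gamma_jy^{(j-1)}+\dots+\gamma_1y=0$. With $\Pi_\theta=I-a(\theta)a(\theta)'$, define
\[
\Psi(\eta;\theta,\gamma)(w)=y_\gamma(a(\theta)'\eta)\,e^{iw'\Pi_\theta\eta},\qquad
q_T(\theta,\gamma)=\frac1T\sum_{t=1}^T\Psi(\eta_t;\theta,\gamma).
\]
These are elements of $L^2(\pi;\mathbb C^j)$, treated as a real Hilbert space, where $\pi$ is the standard normal law on $\R^n$. The mean of $\Psi(w)$ lists the coefficients of the remainder of $t\mapsto\varphi(ta(\theta)+\Pi_\theta w)$. It vanishes at $(\theta_0,\gamma^0)$ whatever the law of the noise. \medskip

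Given $D$ and a fixed $\alpha>0$, estimation has three steps.
\begin{enumerate}
\item Let $\hat d$ be the smallest $j\ge1$ such that the minima of $\|q_T\|$ over $\K\times\Gamma_{j+1}$ and over $\K\times\Gamma_{j+2}$ both exceed $1/\log T$. Put $\hat d=1$ if there is no such $j$.
\item Let $(\tilde\theta,\tilde\gamma)$ minimize $\|q_T\|$ over $\K\times\Gamma_{\hat d}$. Let $\hat C$ be the sample covariance operator of $\Psi$ at this point.
\item Let $(\hat\theta,\hat\gamma)$ minimize $\langle q_T,(\hat C+\alpha I)^{-1}q_T\rangle$ over the same set.
\end{enumerate}

\subsubsection{Asymptotics}

An omitted shock that is too small to detect may still bias an estimator. I therefore require uniformity near $S_0$.

\begin{definition}[Neighborhoods]
For $0<b<B$ and $\delta>0$, the neighborhood $U(b,\delta)$ consists of all structures with $|\theta-\theta_0|<\delta$ such that $Q$ and $F$ are within Prokhorov distance $\delta$ of $Q_0$ and $F_0$, and $\E e^{b|\eps|}$ and $\E e^{b|\xi|}$ exceed their values at $S_0$ by less than $\delta$. I write $S_T\to_bS_0$ if $\theta_T\to\theta_0$, both laws converge weakly, and these two moments stay bounded.
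\end{definition}

Assumptions \ref{A2} and \ref{A3} concern $S_0$ only. Let $G$ be the Jacobian of $\E\Psi$ at $(\theta_0,\gamma^0)$. When $r<B/2$, let $C$ be the covariance operator of $\Psi$ at that point.

\begin{theorem}[Convergence and asymptotic normality]\label{upper}
Let Assumptions \ref{A1}--\ref{A3} hold, let $D$ be a window, and let $r<b<B$. Then $G$ is injective. Along every sequence $S_T\to_bS_0$, $\Pr(\hat d=d)\to1$ and:

(i) $\tilde\theta-\theta_T=o_p(T^{-\rho})$ for every $\rho<\min\{1/2,\,1-r/b\}$.

(ii) If $2r<b$, then $\sqrt T(\hat\theta-\theta_T)\overset{d}{\to}N(0,V_{D,\alpha})$. Here $V_{D,\alpha}$ is the $\theta$-block of $MCM^*$, with $M=(G^*\Omega G)^{-1}G^*\Omega$ and $\Omega=(C+\alpha I)^{-1}$. Its sample analogue is consistent.
\end{theorem}

This and the remaining theorems are proved in Appendix A.

\section{Efficient estimation}
\subsection{Optimal rate and variance}

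Let
\[
h=\inf\{|\Im\zeta|:\ \pe(\zeta)=0,\ |\Im\zeta|<B\},\qquad
\rho^*=\min\{1/2,\ 1-h/B\}.
\]
If there is no such zero, put $h=\infty$ and $\rho^*=0$.

\begin{theorem}[Optimal rate]\label{rate}
Let Assumptions \ref{A1} and \ref{A2} hold.

(i) If Assumption \ref{A3} holds and $0<\rho<\rho^*$, there is a window for which
\[
\inf_U\limsup_{T\to\infty}\sup_{S\in U}\Pr\nolimits_S(|\tilde\theta-\theta|>T^{-\rho})=0 .
\]

(ii) If $\rho>\rho^*$, then for every estimator $\check\theta$ and every neighborhood $U$,
\[
\liminf_{T\to\infty}\sup_{S\in U}\Pr\nolimits_S(|\check\theta-\theta|>T^{-\rho})\ge1/2 .
\]
This holds even if $Q=Q_0$ is known.
\end{theorem}

The instrument associated with a zero at height $h$ has moments up to order $B/h$, which explains the exponent in (i). Part (ii) says that no other feature of the data does better. \medskip

Suppose now that $h<B/2$. Lemma \ref{dual} in Appendix A shows that the limits
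\[
V_D=\lim_{\alpha\to0}V_{D,\alpha},\qquad V=\lim_{D}V_D
\]
exist, where the windows $D$ increase to the strip $|\Im t|<B/2$ with $r<B/2$. A loss $\ell\ge0$ is bowl-shaped if its sublevel sets are convex and symmetric.

\begin{theorem}[Efficiency bound]\label{bound}
Let Assumptions \ref{A1}--\ref{A3} hold.

(i) Suppose $h<B/2$, and let $\ell$ be bounded, continuous and bowl-shaped. For every estimator $\check\theta$ and every neighborhood $U$,
\[
\liminf_{T\to\infty}\sup_{S\in U}\E_S\,\ell(\sqrt T(\check\theta-\theta))\ \ge\ \E\,\ell(N(0,V)).
\]
The bound is exact:
\[
\lim_D\lim_{\alpha\to0}\inf_U\limsup_{T\to\infty}\sup_{S\in U}\E_S\,\ell(\sqrt T(\hat\theta-\theta))=\E\,\ell(N(0,V)).
\]

(ii) Suppose $h\ge B/2$. For every $\check\theta$, $U$, $\lambda\in\R^p\setminus\{0\}$ and $x>0$,
\[
\lim_{T\to\infty}\sup_{S\in U}\Pr\nolimits_S(\sqrt T\,|\lambda'(\check\theta-\theta)|>x)=1 .
\]
\end{theorem}

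Neither theorem assumes a density, so discrete and singular laws are covered. The bound $V$ is approached by a family of estimators. I do not claim that a single estimator attains it at every $S_0$.

\begin{remark}\label{moments}
The tail restriction cannot be replaced by a bound on a polynomial moment. Any neighborhood defined by Prokhorov distance and such a moment has an interior point at which $F$ has compact support and $Q$ has finite support in a lattice. A slight exponential tilt of $Q$ moves the roots of its generating polynomial off the unit circle. Its characteristic function then has a zero-free strip. Theorem \ref{rate}(ii), applied at this point with small $B$, rules out every polynomial rate over the original neighborhood.
\end{remark}

\subsection{The cost of not knowing the number of shocks}

Suppose that the truth is a square system $\eta=\sum_{k=1}^na_k\eps_k$ with linearly independent unit columns and independent sources. Take $\eps=\eps_1$ and $\xi=\sum_{k\ge2}a_k\eps_k$. Let $a(\theta)$ be the normalization of $a_1+\sum_{k\ge2}\theta_ka_k$, so that the true parameter is zero. Assumption \ref{A3} then holds automatically. Let $\eps^\circ$ be the $L^2$ projection of $\eps$ on the closed span of the real and imaginary parts of
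\[
\eps^je^{i\zeta\eps},\qquad \pe(\zeta)=0,\quad|\Im\zeta|<B/2,\quad 0\le j<\text{multiplicity of }\zeta .
\]

\begin{theorem}[Square systems]\label{square}
In this setting, let Assumptions \ref{A1} and \ref{A2} hold and let $h<B/2$. Suppose that each $\eps_k$, $k\ge2$, has a density with finite Fisher information for location $I_k$. Then $\tau^2=\E(\eps^\circ)^2$ is positive and
\[
V=\operatorname{diag}\big(1/(\tau^2I_2),\dots,1/(\tau^2I_n)\big).
\]
\end{theorem}

This has the form of an instrumental variables variance, with $\tau^2$ the variance explained in the first stage. For comparison, suppose the system is known to be square and the sources are regular with variances $\sigma_k^2$. The information for $\theta_k$ is then $I_k\sigma_1^2-1/(I_1\sigma_k^2)$ (Amari and Cardoso, 1997). \medskip

The next result shows that omitted shocks alone produce these losses. Let $\mathcal E$ be a dense subset of the unit sphere. If $B=\infty$, it may instead be any nonempty open subset, however far from $a$.

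\begin{theorem}[Omitted shocks]\label{omitted}
Restrict each neighborhood to structures whose noise is distributed as $\xi+\sum_le_lX_l$, where $\xi\sim F_0$, the sum is finite but of unrestricted length, $e_l\in\mathcal E$, and $\xi$ and the scalars $X_l$ are mutually independent. Then Theorem \ref{bound}(ii) remains true. In the setting of Theorem \ref{square}, so does Theorem \ref{bound}(i).
\end{theorem}

\subsection{Implementation and tests}

As in Starck (2025), the Gaussian choice of $\pi$ removes numerical integration:
\[
\langle\Psi(\eta_t),\Psi(\eta_s)\rangle=y_\gamma(a(\theta)'\eta_t)'\,y_\gamma(a(\theta)'\eta_s)\,e^{-|\Pi_\theta(\eta_t-\eta_s)|^2/2}.
\]
The same integral applies when the two arguments have different parameter values, so every step uses only $T\times T$ matrices. If $\lambda'V_{D,\alpha}\lambda>0$, Theorem \ref{upper}(ii) shows that the usual $t$-test for $\lambda'\theta$ has correct asymptotic size along every sequence $S_T\to_bS_0$ with $b>2r$.

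\section{Examples}

Suppose $\E\exp(|\eps|^{1+\kappa})<\infty$ for some $\kappa>0$. Then $\pe$ is entire of finite order. If it has no zero, it is the exponential of a polynomial by Hadamard's theorem, and $\eps$ is normal or constant by Marcinkiewicz's theorem (Lukacs, 1970). For such shocks, with $B=\infty$ and Assumptions \ref{A1}--\ref{A3}, root-$T$ estimation is thus possible exactly when the shock is neither normal nor constant. \medskip

An infinitely divisible characteristic function has no zeros inside its strip of regularity (Lukacs, 1970). Hence $\rho^*=0$ for gamma, Laplace, logistic and Poisson shocks, although all are non-normal. The four designs simulated in Starck (2025) behave as follows once unknown noise is allowed.

\begin{center}
\begin{tabular}{lll}
\toprule
Shock & Zeros & Optimal exponent\\
\midrule
Uniform on $[-1,1]$ & $k\pi$, $k\neq0$ & $1/2$\\
Binomial$(20,0.3)$ & $(2k+1)\pi-i\log\frac73$ & $\min\{\frac12,(1-B^{-1}\log\frac73)_+\}$\\
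Gamma & none & $0$\\
Student & no exponential moment & $0$, in the sense of Remark \ref{moments}\\
\bottomrule
\end{tabular}
\end{center}

For the uniform law, the functions $e^{ik\pi x}$, $k\ne0$, span all square-integrable functions with mean zero. For the binomial law, so do the twenty functions $x^j(-7/3)^x$, $j<20$, which are available when $B>2\log(7/3)$. In both cases $\tau^2=\operatorname{Var}\eps$, so the first stage is perfect.

\section{Application to SVAR}

Let $Y_t=\sum_{l\ge0}\Theta_l\eps_{t-l}+u_t$, where $\eps_t$ is an iid scalar shock, the vectors $\Theta_l$ are its impulse responses, and $(u_t)$ is a stationary process independent of $(\eps_t)$. The process $u_t$ holds all other shocks and measurement errors. The shock need not be recoverable from current and past $Y_t$. In this situation responses are commonly estimated with an external instrument (Stock and Watson, 2018). \medskip

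The stacked vector $\eta_t=(Y_t',\dots,Y_{t+H}')'$ satisfies (\ref{model}) with $a=(\Theta_0',\dots,\Theta_H')'$, after scaling the shock so that $|a|=1$. Leads and lags of the shock are part of $\xi_t$, so the labeling condition must also exclude their loadings from $\pm a(\K)$.

\begin{theorem}[Impulse responses]\label{irf}
Let $(\eta_t)$ be strictly stationary and strongly mixing at a geometric rate. Suppose its marginal structure satisfies Assumptions \ref{A1}--\ref{A3}, and let $D$ be a window with $r<B/2$. Then $\sqrt T(\hat\theta-\theta_0)$ is asymptotically centered normal. Its variance is the $\theta$-block of the long-run variance of $M\Psi(\eta_t;\theta_0,\gamma^0)$.
\end{theorem}

No efficiency claim is made for dependent data.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amari, S., and J.-F. Cardoso (1997). Blind source separation: semiparametric statistical approach. \emph{IEEE Trans. Signal Process.} 45.

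Bickel, P., C. Klaassen, Y. Ritov, and J. Wellner (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

Bonhomme, S., and J.-M. Robin (2009). Consistent noisy independent component analysis. \emph{J. Econometrics} 149.

Cannon, M. (1976). Blind deconvolution of spatially invariant image blurs with phase. \emph{IEEE Trans. Acoust. Speech Signal Process.} 24.

Carrasco, M., and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34.

Chen, A., and P. Bickel (2006). Efficient independent component analysis. \emph{Ann. Statist.} 34.

Eriksson, J., and V. Koivunen (2003). Characteristic-function-based independent component analysis. \emph{Signal Processing} 83.

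Eriksson, J., and V. Koivunen (2004). Identifiability, separability, and uniqueness of linear ICA models. \emph{IEEE Signal Process. Lett.} 11.

Garnett, J. (1981). \emph{Bounded Analytic Functions}. Academic Press.

Gassiat, E., S. Le Corff, and L. Leh\'ericy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50.

Ibragimov, I., and Yu. Linnik (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.

Lane, R., and R. Bates (1987). Automatic multidimensional deconvolution. \emph{J. Opt. Soc. Amer. A} 4.

Lewbel, A. (1997). Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R\&D. \emph{Econometrica} 65.

Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd ed. Griffin.

Mattner, L. (1992). Completeness of location families, translated moments, and uniqueness of charges. \emph{Probab. Theory Related Fields} 92.

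Starck, V. (2025). Estimation of independent component analysis systems. arXiv:2511.04273.

Stock, J., and M. Watson (2018). Identification and estimation of dynamic causal effects in macroeconomics using external instruments. \emph{Economic Journal} 128.

van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Voss, J., M. Belkin, and L. Rademacher (2015). A pseudo-Euclidean iteration for optimal recovery in noisy ICA. arXiv:1502.04148.

Wang, K., and A. Seigal (2024). Identifiability of overcomplete independent component analysis. arXiv:2401.14709.

Xiao, W., Y. Fang, H. Chen, S. Jia, V. Calhoun, and Y. Bi (2026). Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852.
\par}

\section*{Appendix A: proofs}

For $c\in\R^p$, $\dot a$ is the derivative of $a(\cdot)$ at $\theta_0$ in direction $c$, so $\dot a\perp a$. I write $\pe'$ for the derivative of $\pe$. The Fourier transform of a measure is $\hat\mu(z)=\int e^{iz'x}d\mu$, and for a score $g\in L^2(P_0)$ I write $\hat g(z)=\E[g(\eta)e^{iz'\eta}]$. The symbol $\lesssim$ hides a constant.

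\subsection*{A.1 Theorem \ref{upper} (Convergence and asymptotic normality)}

Fix $r'\in(r,b)$ close to $r$, with $2r'<b$ in part (ii). The remainder on division by $W_\gamma$ is a contour integral over a rectangle slightly larger than $D$. So for each $j$, $\Psi$ and its first two derivatives in $(\theta,\gamma)$ have norm $\lesssim e^{r'|\eta|}$, uniformly on $\K\times\Gamma_j$. Along $S_T$, this envelope has a bounded moment of order $b/r'>1$. Hence $q_T$ and its Jacobian converge uniformly in probability to $q=\E_{S_0}\Psi$ and its Jacobian.

Independent centered variables in a Hilbert space satisfy $\E\|\sum X_t\|^s\lesssim\sum\E\|X_t\|^s$ for $1\le s\le2$. Therefore, at parameter values where $\Psi$ is centered under $S_T$,
\begin{equation}\label{mean}
\|q_T\|=O_p\big(T^{-\min\{1/2,\,1-r'/b\}}\big).
\end{equation}

\emph{Order and consistency.} We have $q(\theta,\gamma)=0$ exactly when $W_\gamma$ divides $t\mapsto\varphi(ta(\theta)+w)$ for all real $w\perp a(\theta)$. By Theorem \ref{ident} and Assumption \ref{A3}, this means that $\theta=\theta_0$ and $W_\gamma$ divides $\pe$. So $q$ has no zero at orders $d+1$ and $d+2$, and its only zero at order $d$ is $(\theta_0,\gamma^0)$.

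The characteristic functions of $Q_T$ converge to $\pe$ uniformly on $\overline D$. By Hurwitz's theorem they eventually have $d$ zeros in $D$, which are the roots of some $W_{\gamma^T}$ with $\gamma^T\to\gamma^0$. Under $S_T$, $\Psi$ is centered at $\theta_T$ and any divisor $W_\gamma$ of $W_{\gamma^T}$. For each $j<d$ there is such a divisor, with real $\gamma$, of degree $j+1$ or $j+2$. With (\ref{mean}) and compactness, this gives $\Pr(\hat d=d)\to1$ and consistency of $(\tilde\theta,\tilde\gamma)$. \medskip

\emph{The Jacobian.} The point $z=ta(\theta)+\Pi_\theta w$ satisfies $z'a(\theta)=t$, so its derivative in direction $c$ satisfies $\dot z'a=-z'\dot a$. Differentiate the division of $\varphi(z)$ by $W_\gamma(t)$ at the truth, where the remainder is zero and the quotient is $\pe\px/W$. This shows that $G(c,\dot\gamma)$ lists the coefficients of the remainder modulo $W$ of
\begin{equation}\label{jac}
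-\Big[(z'\dot a)\,\pe'(t)+\dot W(t)\,\frac{\pe(t)}{W(t)}\Big]\px(z).
\end{equation}
Here $\dot W$ is the derivative of $W_\gamma$ in direction $\dot\gamma$ and has degree below $d$.

Suppose the remainder is zero for all $w$. For a dense set of $w$, $\px(z)$ is nonzero at every root of $W$. So $W$ divides the bracket for those $w$, and by continuity for all $w$. Note that $z'\dot a=w'\dot a$ and that $\pe/W$ is nonzero at the roots. Taking $w=0$ gives $\dot W=0$. Since $W$ does not divide $\pe'$, we then get $\dot a=0$, so $c=0$. Thus $G$ is injective. \medskip

\emph{Conclusion.} By injectivity and uniform convergence of the Jacobian, with probability tending to one,
\[
|(\tilde\theta,\tilde\gamma)-(\theta_T,\gamma^T)|\lesssim\|q_T(\tilde\theta,\tilde\gamma)-q_T(\theta_T,\gamma^T)\|\le2\|q_T(\theta_T,\gamma^T)\|.
\]
Now (\ref{mean}) proves (i). In (ii) the envelope has a bounded moment of order above two, so $\hat C\to C$ in operator norm, in probability. The weight is bounded above and below, and the same argument gives root-$T$ consistency of $(\hat\theta,\hat\gamma)$. The first-order condition yields
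\begin{equation}\label{linear}
(\hat\theta,\hat\gamma)-(\theta_T,\gamma^T)=-Mq_T(\theta_T,\gamma^T)+o_p(T^{-1/2}).
\end{equation}
Lyapunov's theorem gives the normal limit. The variance estimate is consistent because $\hat C$ and the sample Jacobian are. \qed

\subsection*{A.2 The matrix $V$}

Let $g\in L^2(P_0)$ be real with mean zero. By Cauchy--Schwarz, $\hat g$ is holomorphic on $|\Im z|<B/2$ and bounded on smaller tubes. For $c\in\R^p$, put
\begin{equation}\label{N}
N(z)=\hat g(z)-(z'\dot a)\,\pe'(z'a)\,\px(z).
\end{equation}
For a window with $r<B/2$, call $(c,g)$ \emph{$D$-admissible} if there is a polynomial $A$ such that $W(z'a)$ divides $N(z)-A(z'a)\px(z)$ on $|\Im z|<B/2$. By the identity theorem, it suffices to check divisibility in $t$ at $z=ta+w$ for real $w\perp a$. Call $(c,g)$ \emph{admissible} if it is $D$-admissible for all such windows. When $h\ge B/2$, every pair is admissible.

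\begin{lemma}\label{dual}
If $h<B/2$, the limits $V_D$ and $V$ exist and
\begin{equation}\label{V}
\lambda'V\lambda=\max\{2\lambda'c-\E g^2:\ (c,g)\text{ admissible}\}.
\end{equation}
There are admissible pairs $(V\lambda,g_\lambda)$, linear in $\lambda$, with $\E g_\lambda^2\le\lambda'V\lambda$.
\end{lemma}

\begin{proof}
First, $(c,g)$ is $D$-admissible if and only if
\begin{equation}\label{lin}
G(c,\dot\gamma)+\E[\Psi g]=0\quad\text{for some }\dot\gamma\in\R^d .
\end{equation}
This follows from (\ref{jac}), because $\E[\Psi g]$ is the remainder of $\hat g$ and $\pe/W$ is invertible modulo $W$. The vector $\dot\gamma$ can be taken real, since $A(t)$ may be averaged with $\overline{A(-\bar t)}$.

The vector $M^*(\lambda,0)$ minimizes $\langle y,(C+\alpha I)y\rangle$ subject to $G^*y=(\lambda,0)$. Hence $V_D$ exists and
\[
\lambda'V_D\lambda=\inf\{\E\langle y,\Psi\rangle^2:G^*y=(\lambda,0)\}.
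\]
For $x\in\R^{p+d}$, take any $y$ with $G^*y=x$. Let $f_x$ be the projection of $\langle y,\Psi\rangle$ on the orthogonal complement of $\{\langle y_0,\Psi\rangle:G^*y_0=0\}$ in $L^2(P_0)$. It is linear in $x$. Define $\Sigma$ by $\E f_xf_{\tilde x}=x'\Sigma\tilde x$. Its $\theta$-block is $V_D$.

For every $y$ we have $\E[\langle y,\Psi\rangle f_x]=(G^*y)'\Sigma x$, so $\E[\Psi f_x]=G\Sigma x$. Thus $(V_D\lambda,-f_{(\lambda,0)})$ satisfies (\ref{lin}). Conversely, (\ref{lin}) implies $\lambda'c=-\E[f_{(\lambda,0)}g]$, and so $2\lambda'c-\E g^2\le\lambda'V_D\lambda$. This proves the analogue of (\ref{V}) for $V_D$ and $D$-admissible pairs.

It follows that $V_D$ decreases as $D$ grows, so $V$ exists. Along a subsequence of windows, $-f_{(\lambda,0)}$ converges weakly for all $\lambda$ to some $g_\lambda$ with $\E g_\lambda^2\le\lambda'V\lambda$. For each fixed window, (\ref{lin}) defines a closed subspace. Hence $(V\lambda,g_\lambda)$ is admissible, and (\ref{V}) follows.
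\end{proof}

\subsection*{A.3 Auxiliary noise}

Both lower bounds move to a nearby structure by adding a little noise. Fix a neighborhood $U(b,\delta)$ and numbers $b<b_1<b_2<B$. Choose finitely many unit vectors $e_l$ such that the convex hull of the $\pm e_l$ contains the ball of radius $b_1/b_2$. For $0<\sigma<\min\{1,1/b_1\}$, let $k$ be the density of $\sum_le_lX_l$, where the $X_l$ are independent with density
\[
(1-\sigma)\frac{e^{-|x|/\sigma}}{2\sigma}+\sigma\frac{b_1e^{-b_1|x|}}2 .
\]
This density has finite Fisher information, and hence so does $k$. It also lies between two positive multiples of $e^{-b_1|x|}$. Every $y\in\R^n$ can be written as $\sum y_le_l$ with $b_1\sum|y_l|\le b_2|y|$. Shifting each $X_l$ by $y_l$ therefore gives
\begin{equation}\label{shift}
k(x-y)\lesssim e^{b_2|y|}k(x).
\end{equation}
In particular, $P*k\gtrsim k\gtrsim e^{-b_2|x|}$ for any fixed law $P$.

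Let $\Lambda$ be the law of the same sum with $N(0,\sigma^2)$ terms. Let $J$ be its law when the terms have characteristic function
\[
\frac{\int_\R\exp(-2\sigma\cosh(c_1t)\cosh x)\,dx}{\int_\R\exp(-2\sigma\cosh x)\,dx},\qquad c_1=\frac{\pi}{2b_1}.
\]
This is a characteristic function because it is the normalized autocorrelation of $s\mapsto\exp(-\sigma\cosh2c_1s)$. It is holomorphic on $|\Im t|<b_1$. It tends to one there as $\sigma\to0$, since both integrals are asymptotic to $2\log(1/\sigma)$. Moreover $\Re\cosh(c_1t)=\cosh(c_1\Re t)\cos(c_1\Im t)$ and $\max_l|s'e_l|\ge|s|b_1/b_2$. So for $u<b_1$ there is $c_2>0$ with
\begin{equation}\label{J}
|\hat J(z)|\lesssim\exp\big(-c_2e^{\pi|\Re z|/(2b_2)}\big),\qquad|\Im z|\le u .
\end{equation}

As $\sigma\to0$, the moment generating functions of $k$, $\Lambda$ and $J$ tend to one on the open ball of radius $b_1$. These laws thus tend to a point mass at zero, and their integrals of $e^{b|x|}$ tend to one. Fix $\sigma$ so small that convolving $F_0$ with any subset of them leaves the structure in $U(b,\delta/2)$. Constants below may depend on $\sigma$.

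I also use a standard consequence of shifting the contour in the inversion formula. If $\Phi$ is holomorphic near the tube $|\Im z|\le u$ and rapidly decreasing on it, then $\Phi=\hat f$ with
\begin{equation}\label{PW}
|f(x)|\le e^{-u|x|}\sup_{|y|\le u}\int|\Phi(s+iy)|\,ds .
\end{equation}

\subsection*{A.4 Theorem \ref{rate} (Optimal rate)}

For (i), choose a window with $r$ close to $h$, and $b$ large enough that $\rho<1-r/b$. If the conclusion failed, a diagonal argument over $U(b,\delta)$, $\delta\to0$, would give a sequence $S_T\to_bS_0$ contradicting Theorem \ref{upper}(i).

For (ii), take $\theta$ with $\Delta=|\theta-\theta_0|=3T^{-\rho}$. It suffices to find two structures in $U$, with parameters $\theta_0$ and $\theta$, under which the laws of the sample are $o(1)$ apart in total variation. If $\rho>1/2$, use $Q_0$ and $F_0*k$ for both. Since $k$ has finite Fisher information and $\E\eps^2<\infty$, the squared Hellinger distance per observation is $O(\Delta^2)=o(1/T)$.

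Now let $\rho^*<\rho\le1/2$. Either $\pe$ has no zero, or $B/2<h<B<\infty$. In both cases we can choose $b<b_1<b_2<b_3<B$ and $0<u<\min\{h,b_1\}$ with
\begin{equation}\label{choice}
\rho>1-u/b_2 .
\end{equation}
Let $f_0=F_0*J*k$, so that $f_0\gtrsim e^{-b_2|x|}$. Define
\[
\hat\nu(z)=\hat f_0(z)\left[\frac{\pe(z'a)}{\pe(z'a(\theta))}-1\right].
\]
On $|\Im z|\le u$, we have $|\pe(z'a)-\pe(z'a(\theta))|\lesssim\Delta|z|$. By Lemma \ref{decay} in Appendix B, $1/|\pe(z'a(\theta))|\le\exp(c_3e^{\pi|\Re z|/(2b_3)})$ for some $c_3$. Since $b_3>b_2$, the decay in (\ref{J}) dominates this growth. So (\ref{PW}) gives
\[
|\nu(x)|\lesssim\Delta e^{-u|x|}.
\]
The function $\nu$ is real and has integral zero. By construction, $(\theta,Q_0,f_0+\nu)$ gives exactly the same law of $\eta$ as $(\theta_0,Q_0,f_0)$. However, $f_0+\nu$ may be negative and its tails may be too heavy, so it must be truncated.

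Choose $R$ with $\Delta e^{(b_2-u)R}=\kappa$, where $\kappa$ is a small constant. Then $|\nu|\lesssim\kappa f_0$ on $|x|\le R$. Let $f_1$ be the density proportional to $f_0+\nu1_{|x|\le R}$. Since $f_1/f_0=1+O(\kappa)$, the structure $(\theta,Q_0,f_1)$ lies in $U$ for small $\kappa$ and large $T$. The two laws of $\eta$ differ in total variation by at most
\[
\|f_1-f_0-\nu\|_{L^1}\le2\int_{|x|>R}|\nu|\lesssim\Delta R^{n-1}e^{-uR}\lesssim\Delta^{b_2/(b_2-u)}(\log T)^{n-1}.
\]
This is $o(1/T)$ by (\ref{choice}). \qed

\subsection*{A.5 Theorem \ref{bound} (Efficiency bound)}

By Theorem \ref{upper}(ii) and a diagonal argument, the local risk of $\hat\theta$ is $\E\ell(N(0,V_{D,\alpha}))$. This gives the equality in (i). For the lower bounds, I show that an admissible $g$ can be nearly reproduced by a parametric submodel in $U$.

Take the objects of A.3 and numbers $b_2/2<u'<u<B/2$. Put $\|\mu\|_*=\int e^{b_2|x|/2}d|\mu|$, a norm that is submultiplicative under convolution. Let $\bar F=F_0*\Lambda$.

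Suppose that $\theta$ moves from $\theta_0$ in direction $c$, while laws $Q$ and $F$ move in the directions of signed measures $v$ and $\nu$. The derivative of the law of $\eta$, denoted $\mu(Q,F;c,v,\nu)$, has Fourier transform
\begin{equation}\label{tangent}
(z'\dot a)\,\hat Q'(z'a)\hat F(z)+\hat v(z'a)\hat F(z)+\hat Q(z'a)\hat\nu(z).
\end{equation}
Below, $F$ always has a smooth density whose partial derivatives have finite $\|\cdot\|_*$ norm, so $\mu$ is a measure of finite norm. \medskip

\emph{Step 1: division.} Let $(c,g)$ be admissible and let $N$ be as in (\ref{N}). Then $|N|\lesssim1+|z|$ on $|\Im z|<u$. Lemma \ref{unit} in Appendix B provides, on the strip $|\Im t|<u$, finite Blaschke products $\beta_L$ and bounded holomorphic $O_L$ such that
\[
\omega_L=\pe O_L/\beta_L\ \text{ is holomorphic},\qquad|\omega_L|\le1,\qquad\omega_L\to1\text{ locally uniformly}.
\]
Let $A$ be the polynomial given by admissibility for a window containing the zeros of $\beta_L$. Let $R_L(t)$ be $e^{-t^2}$ times the sum of the principal parts of $e^{t^2}O_LA/\beta_L$. If $\beta_L$ has no zeros, put $R_L=0$. With $t=z'a$, define
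\[
\hat v(t)=R_L(t)\pe(t),\qquad H_L(z)=\frac{O_L(t)}{\beta_L(t)}N(z)-R_L(t)\px(z),\qquad\hat\nu=H_L\hat\Lambda .
\]
The function $\hat v$ is holomorphic on the strip and has Gaussian decay. The function $H_L$ is holomorphic on the tube, because $\beta_L$ divides $N-A\px$ and $O_LA/\beta_L-R_L$ has no poles. When $t$ is bounded away from the finitely many zeros of $\beta_L$, we have $|H_L|\lesssim1+|z|$. The maximum principle in direction $a$ extends this bound to the whole tube $|\Im z|\le u'$. By (\ref{PW}), $v$ and $\nu$ are bounded functions of finite $\|\cdot\|_*$ norm.

Since $\hat v\px+\pe H_L=\omega_LN$, expression (\ref{tangent}) at $(Q_0,\bar F)$ equals
\[
\big[\hat g+(\omega_L-1)N\big]\hat\Lambda .
\]
By (\ref{PW}) and dominated convergence,
\begin{equation}\label{approx}
\big\|\mu(Q_0,\bar F;c,v,\nu)-(gP_0)*\Lambda\big\|_*
\end{equation}
is as small as desired for large $L$.

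Three modifications keep (\ref{approx}) small. First replace $v$ and $\nu$ by their real parts. Then truncate them to large compact sets. Finally subtract $(\int v)Q_0$ and $(\int\nu)\bar F$, so that both have mass zero. The last change subtracts $(\int v+\int\nu)P_0*\Lambda$ from $\mu$. It is small because, before truncation, $\int v+\int\nu=\omega_L(0)N(0)=0$. \medskip

\emph{Step 2: a submodel.} In case (i), use the pairs $(c_\lambda,g_\lambda)=(V\lambda,g_\lambda)$ of Lemma \ref{dual}. In case (ii), use $(c_\lambda,g_\lambda)=(\lambda,0)$. Apply Step 1 to a basis of $\R^p$, and extend linearly to obtain $v_\lambda$ and $\nu_\lambda$. Let $Q^1$ and $F^1$ have smooth compactly supported densities that are positive on the truncation sets. For small $\kappa>0$, put
\[
Q^\kappa=(1-\kappa)Q_0+\kappa Q^1,\qquad F^\kappa=(1-\kappa)\bar F+\kappa F^1 .
\]
Then $v_\lambda$ and $\nu_\lambda$ have bounded densities with respect to $Q^\kappa$ and $F^\kappa$. For $\lambda$ near zero,
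\[
S_\lambda=\big(\theta_0+c_\lambda,\ Q^\kappa+v_\lambda,\ (F^\kappa+\nu_\lambda)*k\big)
\]
is a structure in $U$.

Consider the complete data $(\eps,\bar\xi,\eta)$, where $\bar\xi\sim F^\kappa+\nu_\lambda$ and $\eta$ has conditional density $k(\cdot-a(\theta)\eps-\bar\xi)$. This model is differentiable in quadratic mean at $\lambda=0$, because the two tilts are bounded, $k$ has finite Fisher information, and $\eps$ has finite variance. That property passes to any statistic, with score equal to the conditional expectation of the original score (Bickel et al., 1993, Proposition A.5.5). So the model for $\eta$ is differentiable in quadratic mean. Comparing Fourier transforms, its score in direction $\lambda$ is $(\mu_\lambda*k)/p^\kappa$. Here $\mu_\lambda=\mu(Q^\kappa,F^\kappa;c_\lambda,v_\lambda,\nu_\lambda)$ and $p^\kappa$ is the density of $\eta$ at $\lambda=0$. \medskip

\emph{Step 3: its information.} Put $\bar p=P_0*\Lambda*k$. Then $p^\kappa\ge(1-\kappa)^2\bar p$ and $\bar p\gtrsim k$. The ratio $((gP_0)*\Lambda*k)/\bar p$ is the conditional expectation of $g(\eta)$ given $\eta$ plus the auxiliary noise. Hence
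\[
\int\frac{((gP_0)*\Lambda*k)^2}{\bar p}\le\E g^2 .
\]
By (\ref{shift}), $\int k(x-y)^2/k(x)\,dx\lesssim e^{b_2|y|}$. Minkowski's inequality then gives, for every signed measure $\mu$,
\[
\Big(\int\frac{(\mu*k)^2}{\bar p}\Big)^{1/2}\le c_4\|\mu\|_* ,
\]
where $c_4$ does not depend on $L$, the truncation, or $\kappa$. The information matrix $\mathcal I$ of the submodel therefore satisfies
\[
(1-\kappa)(\lambda'\mathcal I\lambda)^{1/2}\le(\E g_\lambda^2)^{1/2}+c_4\|\mu_\lambda-(g_\lambda P_0)*\Lambda\|_* .
\]
As $\kappa\to0$, the last norm tends to (\ref{approx}). So for any $\epsilon>0$ we can arrange $\mathcal I\le V+\epsilon I$ in case (i), and $\mathcal I\le\epsilon I$ in case (ii). \medskip

\emph{Step 4: the risk.} I use the H\'ajek--Le Cam theorem (van der Vaart, 1998, Theorem 8.11). Suppose a model is differentiable in quadratic mean with nonsingular information $\mathcal I$, and the parameter of interest has Jacobian $\dot\theta$. Then, for bowl-shaped $\ell$, the supremum over finite sets of $T^{-1/2}$-alternatives of the lower limit of the maximal risk is at least $\E\ell(N(0,\dot\theta\mathcal I^{-1}\dot\theta'))$.

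Give the statistician additional independent Gaussian observations that raise the information to exactly $V+\epsilon I$, or $\epsilon I$. Any lower bound for the enlarged experiment applies to the original one. The resulting variances are $V(V+\epsilon I)^{-1}V$ in case (i) and $I/\epsilon$ in case (ii). Letting $\epsilon\to0$ proves both parts, with an indicator loss in (ii). \qed

\subsection*{A.6 Theorem \ref{square} (Square systems)}

At a zero $\zeta$ of multiplicity $m$, $\E[\eps\cdot\eps^{m-1}e^{i\zeta\eps}]$ is a nonzero multiple of $\pe^{(m)}(\zeta)$. Hence $\tau>0$.

Let $\chi_k$ be the location score of $\eps_k$, so that $\E[\chi_ke^{is\eps_k}]=is\,\E e^{is\eps_k}$. Given $c$, write $\dot a=e+xa$, where $e=\sum_{k\ge2}c_ka_k$ and $x\in\R$. Put
\[
g^c=\eps^\circ\sum_{k\ge2}c_k\chi_k .
\]
With $t=z'a$, the function (\ref{N}) for the pair $(c,g^c)$ is
\begin{equation}\label{Nsq}
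N(z)=\Big\{i(z'e)\,\E[(\eps^\circ-\eps)e^{it\eps}]-xt\pe'(t)\Big\}\px(z).
\end{equation}
By the definition of $\eps^\circ$, the expectation vanishes at each zero of $\pe$ in $|\Im t|<B/2$, to at least its multiplicity. The second term in braces depends only on $t$, so it agrees with a polynomial modulo $W$. Thus $(c,g^c)$ is admissible.

Now let $(0,g)$ be admissible. In the coordinates $t_k=z'a_k$, $\px$ does not depend on $t_1$. Differentiate $\hat g-A\px$ in $t_1$, $j$ times, at a zero $\zeta$ of multiplicity above $j$. This gives
\[
\E\big[g\,\eps^je^{i\zeta\eps}e^{i\sum_{k\ge2}t_k\eps_k}\big]=\text{const}\cdot\E\big[e^{i\sum_{k\ge2}t_k\eps_k}\big]
\]
for $(t_2,\dots,t_n)$ in a complex translate of $\R^{n-1}$. By uniqueness of Fourier transforms, $\E[g\,\eps^je^{i\zeta\eps}\mid\eps_2,\dots,\eps_n]$ is constant. Since the $\chi_k$ are centered, $\E[gg^c]=0$.

So $g^c$ has the least variance among admissible pairs with first entry $c$. That variance is $\tau^2\sum_kI_kc_k^2$, and (\ref{V}) gives the result. \qed

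\subsection*{A.7 Theorem \ref{omitted} (Omitted shocks)}

Only the lower bounds need proof. The vectors $e_l$ of A.3 can be taken in $\mathcal E$. This is clear if $\mathcal E$ is dense. If $B=\infty$, take any spanning set in $\mathcal E$ and choose $b_2$ large. Then $\Lambda*k$ is the law of a finite sum of permitted shocks, and it remains to replace the perturbation $\nu$ in A.5.

In both cases of the theorem, $N$ is $\px$ times a holomorphic function of at most linear growth. This follows from (\ref{N}) when $g=0$. For square systems it follows from (\ref{Nsq}), using the pairs $(V\lambda,g^{V\lambda})$. The argument of Step 1 then shows that $H_L$ has the same form. Thus $\nu=F_0*f$ with $\|f\|_*<\infty$. After taking real parts and centering, without truncating $\nu$, the function $f$ is real with integral zero.

The functions $\Lambda*(\delta_x-\delta_0)$, with $x$ a multiple of a vector in $\mathcal E$, span a dense subspace of such $f$. To see this, let $\psi$ satisfy $|\psi|\lesssim e^{b_2|x|/2}$ and annihilate all of them. Then $\psi*\Lambda$ is real-analytic and constant on an open cone, so it is constant. Gaussian convolution is injective on exponentially bounded functions, so $\psi$ is constant. The Hahn--Banach theorem gives the claim.

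We may therefore take
\[
\nu_\lambda=\bar F*\sum_lm_l(\lambda)(\delta_{x_l}-\delta_0),
\]
with a finite sum and linear functions $m_l$, while keeping (\ref{approx}) small. In Step 2, replace $F^\kappa+\nu_\lambda$ by the convolution of $\bar F$ with the law of $\sum_lx_lZ_l$, where the $Z_l$ are independent Bernoulli variables with means $\kappa+m_l(\lambda)$. These are permitted shocks with bounded scores. As $\kappa\to0$, the derivative of this law in $\lambda$ tends to $\nu_\lambda$ in $\|\cdot\|_*$, and $p^\kappa\ge(1-O(\kappa))\bar p$. Steps 3 and 4 apply as before. \qed

\subsection*{A.8 Theorem \ref{irf} (Impulse responses)}

Follow A.1 at the fixed structure $S_0$, with $2r'<b<B$. The ergodic theorem gives the uniform laws of large numbers and $\hat C\to C$. The envelope has a moment of order above two. So the covariance inequality for mixing sequences, applied for each $w$, gives $\E\|q_T\|^2=O(1/T)$ wherever $\Psi$ is centered. This replaces (\ref{mean}), and (\ref{linear}) follows. Stationary, geometrically mixing sequences with a moment of order above two satisfy the central limit theorem with the long-run variance (Ibragimov and Linnik, 1971, Theorem 18.5.3). Apply this to $M\Psi$. \qed

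\section*{Appendix B: Additional results}

The two lemmas below are applications of classical function theory and use only Assumption \ref{A2}. The second adapts the approximation argument behind Beurling's theorem on outer functions.

\begin{lemma}\label{decay}
Let $0<s<b<B$. There is $c>0$ such that, for all real $x$,
\[
\max_{|t-x|\le s}|\pe(t)|\ge\exp\big(-c\,e^{\pi|x|/(2b)}\big).
\]
If $0<u<\min\{h,b\}$, there is $c'>0$ such that $|\pe(t)|\ge\exp(-c'e^{\pi|\Re t|/(2b)})$ whenever $|\Im t|\le u$.
\end{lemma}

\begin{proof}
The function $f=\log(\E e^{b|\eps|}/|\pe|)$ is nonnegative and superharmonic on $|\Im t|<b$. The Green function of this strip with pole $x$ is
\[
\mathcal G_x(t)=\log\Big|\coth\frac{\pi(t-x)}{4b}\Big|.
\]
It tends to zero at the boundary and at infinity. On $|t-x|=s$ it is bounded by a constant independent of $x$. Let $f_x$ be the minimum of $f$ on the disc $|t-x|\le s$. The minimum principle gives $f\gtrsim f_x\mathcal G_x$ outside that disc. Since $\mathcal G_x(0)\ge2e^{-\pi|x|/(2b)}$, we get $f_x\lesssim f(0)e^{\pi|x|/(2b)}$ for $|x|>s$. The bound is trivial for $|x|\le s$, and the first claim follows.

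For the second claim take $s=u$. The function $f$ is harmonic on $|\Im t|<\min\{h,b\}$, so Harnack's inequality gives $f(x+iy)\lesssim f_x$ for $|y|\le u$, uniformly in $x$.
\end{proof}

\begin{lemma}\label{unit}
Let $0<u<B$. On the strip $|\Im t|<u$ there are finite Blaschke products $\beta_L$ and bounded holomorphic functions $O_L$ such that $\omega_L=\pe O_L/\beta_L$ is holomorphic, $|\omega_L|\le1$, and $\omega_L\to1$ locally uniformly.
\end{lemma}

\begin{proof}
Identify the strip with the unit disc through $\tanh(\pi t/4u)$. A nonzero bounded holomorphic function is the product of a Blaschke product, a singular inner function and an outer function. The singular measure has no mass on any boundary arc across which the function continues analytically (Garnett, 1981, Sections II.5--II.6).

For $\pe$, that measure is therefore carried by the two ends of the strip. A mass at either end would give $|\pe(t)|\lesssim\exp(-c\,\Re e^{\pm\pi t/(2u)})$ for some $c>0$. This contradicts Lemma \ref{decay} with $s=u/2$ and $b\in(u,B)$. Hence $\pe=\beta O$, with $\beta$ a Blaschke product and $O$ outer. Since $\pe(0)=1$, all factors can be taken positive at the origin.

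Let $\beta_L$ consist of the first $L$ factors of $\beta$, or of all of them if there are fewer. Let $O_L$ be the outer function that is positive at the origin and has boundary modulus $\min\{L,1/|\pe|\}$. Then $\omega_L=(\beta/\beta_L)\,OO_L$, where $OO_L$ is outer with boundary modulus $\min\{L|\pe|,1\}$. So $|\omega_L|\le1$.

The boundary function $\log|\pe|$ is integrable for harmonic measure, so $(OO_L)(0)\to1$ by dominated convergence. Also $(\beta/\beta_L)(0)\to1$. Thus $\omega_L(0)\to1$, and Montel's theorem and the maximum principle give locally uniform convergence to one.
\end{proof}

\end{document}
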